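# Globally Optimal Reactive Power and Storage Control on Lightly Loaded AC Microgrids in a Number of Rounds Independent of the Network

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper studies the control of reactive power and storage under the exact, nonconvex AC power flow equations, on a microgrid that may be meshed and of any size. As in the formulation of Cortés and Martínez, the lines share one impedance angle $\theta$, the batteries are ideal, and the generators have unrestricted reactive power and hard voltage limits. We assume that these limits contain the input voltage and that a standard loading index is at most $\sin^2\theta/300$. We prove that the problem then has a unique global optimizer, and that the loading threshold is sharp up to its numerical constant. For fixed $\theta$ and price range, we compute the optimizer over $T$ time slots in $O(T^2\log^5(2T/\varepsilon))$ rounds, where $\varepsilon$ is the accuracy relative to the installed power. A round is one exact linear voltage prediction, which on a radial feeder is one backward/forward sweep. The bound does not depend on the number of nodes, the topology or the impedance magnitudes. Its proof rests on a maximum principle for networks whose time slots are coupled by storage.

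KEY WORDS: Microgrid control, AC optimal power flow, battery control, distributed optimization, maximum principle

## 1. INTRODUCTION

Batteries and inverters can lower the cost of operating a distribution grid and keep its voltages within bounds. To do so they must be coordinated, and in predictive control the coordination is repeated whenever the forecasts change. Two difficulties arise as the number of devices grows. The underlying *Optimal Power Flow* (OPF) problem is nonconvex, and iterative coordination slows down on large or badly conditioned networks.

In general, even AC feasibility on trees is NP-hard [2]. Convex relaxations are exact under additional conditions, for example on radial networks [5], and they have been applied to problems with storage [3, 4]. Another approach expands the power flow equations for a large input voltage [6]. Explicit loading conditions under which these equations are solvable for *given* injections appear in [7, 8].

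Cortés and Martínez [1] use the large-voltage expansion to control reactive power and storage together. They prove that dual decomposition converges for the linearized problem, with a step size that depends on the network. Their case study, with five time slots, runs for $6\times10^4$ iterations, and they leave faster convergence as an open direction. Splitting methods [9] offer another distributed approach to convex models. Interior point methods need $O(\sqrt{NT}\log(1/\varepsilon))$ linear systems for the linearized problem with $N$ nodes [10]. For a quadratic with an M-matrix Hessian and sign constraints, which models a single time slot, Vladu [11] lowers the exponent of $N$ to $1/3$; see [12] for the related scaling problem. Almost-linear or nearly linear running times are known for flow diffusion [13], network flows [14, 15] and convex programs of small treewidth [16]. These algorithms are centralized and apply to convex models.

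Here, we treat the problem of [1] without linearizing it. Under a loading condition that does not involve the size of the network, we prove two results.

- The nonconvex problem has a unique global optimizer among all solutions of the power flow equations (Theorem 2.1). Upper and lower voltage limits may both be active.
- The optimizer can be computed in a number of rounds that is polynomial in $T$ and $\log(1/\varepsilon)$, for fixed impedance angle and price range (Theorem 3.1). Neither this number nor the tuning parameters depend on the network.

To our knowledge, no bound of the second kind has been published, even for the linearized problem. The main new tool is Lemma 4.1. Storage moves energy between slots, so no single slot obeys a maximum principle. We show that sums over sets of slots do obey one, once a concave function of the size of the set is subtracted.

Several ideas come from earlier work. Lemma 4.1 is an invariant-region argument in the sense of Weinberger [17]. The gradual reduction of a price tolerance recalls cost scaling [18], and the stability of Hessians in the maximum norm is exploited in [19]. We also use Kačanov's secant iteration [20], the Lewy–Stampacchia inequality [21], and discrete forms of Sobolev multiplier estimates [22]. The global optimality argument is related to Polyak's convexity principle [23]. The versions needed here are proved in the Appendix.

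Section 2 states the problem and the uniqueness result. Section 3 presents the control algorithm, and Section 4 its main subroutine. Section 5 discusses the scope of the results and Section 6 concludes.

### 1.1. Preliminary notation

The set of time slots is $\tau=\{1,\dots,T\}$. An *array* is a family $x=(x(t))_{t\in\tau}$ of vectors in $\mathbb C^N$, and $x_l\in\mathbb C^T$ is its part at node $l$. Matrices act on arrays slot by slot. Products $xy$, moduli $|x|$, conjugates $\bar x$ and inequalities are entrywise. The imaginary unit is $j$. We use the standard fact that Hilbert space projections and proximal maps, as well as their differences with the identity, are nonexpansive.

### 1.2. Notions of graph theory

Let $\mathbb G$ be a connected graph on $\{0,\dots,N\}$ with edge weights $Y_{li}>0$. Every vector in $\mathbb C^N$ is extended by zero at node $0$. For $l\ge1$, define
$$(Lx)_l=\sum_iY_{li}(x_l-x_i),\qquad \Gamma(x,y)_l=\sum_iY_{li}(x_l-x_i)(y_l-y_i),$$
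where the sums run over the neighbors of $l$. The matrix $L$ is positive definite, and $X\triangleq L^{-1}$ has nonnegative entries. Expanding each edge term gives
$$L(xy)=x\,Ly+y\,Lx-\Gamma(x,y).\tag{1}$$

## 2. PROBLEM STATEMENT

Node $0$ connects the microgrid to the utility and has voltage magnitude $U_0$. The remaining nodes are divided into a set $\mathcal G$, with generation and storage, and a set $\mathcal M$ of loads.

### 2.1. Mathematical model of a microgrid

***Assumption 2.1*** (Common impedance angle). Every line has impedance $Z_{li}e^{j\theta}$, with $Z_{li}>0$ and a common $\theta\in(0,\pi/2]$.

Write $S=\sin\theta$ and $C=\cos\theta$, and take $Y_{li}=U_0^2/Z_{li}$. Divide all voltages by the voltage of node $0$ and write them as $\mathbf 1+x$. The injected complex powers are exactly
$$s(x)=e^{j\theta}(\mathbf 1+x)\,\overline{Lx}.\tag{2}$$
The forecast of generation minus load is a given array $d$.

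Let $Hx$ be the vector that agrees with $x$ on $\mathcal G$ and satisfies $(LHx)_l=0$ for $l\in\mathcal M$. The matrix $H$ is nonnegative and $LH=H^\top L$. It is the $L$-orthogonal projection onto the vectors $X\nu$ with $\nu$ supported on $\mathcal G$.

### 2.2. Mathematical model of a battery

The charging schedule $v_l$ of node $l\in\mathcal G$ belongs to
$$\mathcal B_l=\Big\{v_l\in\mathbb R^T:\ V^l_{\rm dis}\le v_l(t)\le V^l_{\rm ch},\ \ E^l_-\le\sum_{t'\le t}v_l(t')\le E^l_+\ \text{ for all }t\in\tau\Big\},$$
where $V^l_{\rm dis},E^l_-\le0\le V^l_{\rm ch},E^l_+$. Set $v_l=0$ on $\mathcal M$, and let $\mathcal B$ be the set of all such arrays.

The *rating* of node $l$ is a number $r_l$ with $|d_l(t)|+|v_l(t)|\le r_l$ for all $t\in\tau$ and $v\in\mathcal B$. The *installed power* is $R=\sum_lr_l>0$.

***Assumption 2.2*** (Loading). $\|Xr\|_\infty\le\eta\triangleq S^2/300$.

Indices such as $\|Xr\|_\infty$ are standard in power flow solvability [7, 8]. This one is proportional to $U_0^{-2}$, so Assumption 2.2 quantifies the large-voltage assumption of [1].

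### 2.3. Communication network

In the multilayer scheme of [1, Section 4.1], nodes submit injections and receive predicted voltages. We let them submit affine droop laws, and we require only linear predictions.

***Definition 2.1*** (Round). Let $m_t>0$, $t\in\tau$, be given weights. In a *round*, each node $l\ge1$ either prescribes $\pi_l\in\mathbb R^T$, or announces a vector $b_l\in\mathbb R^T$ and a positive semidefinite matrix $K_l\in\mathbb R^{T\times T}$. It then receives its part of the unique array $\pi$ that takes the prescribed values and satisfies
$$m_t(L\pi(t))_l+(K_l\pi_l+b_l)(t)=0,\qquad t\in\tau,\tag{3}$$
at the other nodes. Between rounds, nodes compute locally and exchange $O(T)$ numbers with their neighbors.

Thus $X$ and $H$ can be applied in $O(1)$ rounds, while $L$ and $\Gamma$ need only neighbor exchanges. All arithmetic is assumed exact.

### 2.4. The AC CONTROL PROBLEM

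Given loss weights $\omega_t\in[1/\kappa,1]$ and prices with $|c(t)|\le c_{\max}$, define
$$\langle x,y\rangle=\sum_t\omega_t\operatorname{Re}\big(\overline{y(t)}^{\top}Lx(t)\big),\qquad \|x\|_E^2=\langle x,x\rangle,\qquad c\cdot v=\sum_{t,l}c(t)v_l(t).$$
Let the voltage limits satisfy $0\le U_{\min}\le U_0\le U_{\max}$. Set $w_-=\frac12(U_{\min}^2/U_0^2-1)$ and $w_+=\frac12(U_{\max}^2/U_0^2-1)$. The AC CONTROL PROBLEM is
$$\begin{aligned}\min_{x,\ v\in\mathcal B}\quad&J(x,v)=\tfrac12\|x\|_E^2+c\cdot v\\ \text{s.t.}\quad&s(x)_l=d_l,&&l\in\mathcal M,\\&\operatorname{Re}s(x)_l=\operatorname{Re}d_l-v_l,&&l\in\mathcal G,\\&w_-\le\tfrac12\big(|\mathbf 1+x_l|^2-\mathbf 1\big)\le w_+,&&l\in\mathcal G.\end{aligned}\tag{4}$$
The reactive injections $\operatorname{Im}s(x)_l$, $l\in\mathcal G$, are free.

The power bought from the utility in a slot equals $C\,\bar x^\top Lx+\sum_l(v_l-\operatorname{Re}d_l)$. Hence the cost in [1], which adds line losses to a weighted energy bill, is of the form $J$ up to scaling and an additive constant. The ratio $\kappa$ is then bounded in terms of the price range.

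***Theorem 2.1*** (Unique global optimizer). Let Assumptions 2.1 and 2.2 hold. Then (4) has a feasible point $(x^\star,v^\star)$ such that every feasible $(x,v)$ satisfies
$$J(x,v)\ge J(x^\star,v^\star)+\tfrac5{11}\|x-x^\star\|_E^2.\tag{5}$$
In particular, the global optimizer is unique. The same holds if the $\mathcal B_l$ are arbitrary nonempty compact convex sets that respect the ratings.

The proof is in Appendix B.

## 3. REACTIVE POWER AND STORAGE CONTROL ALGORITHM

Let $\mathcal C$ be the feasible set of the linearized problem. It consists of the arrays $p$ for which some $v\in\mathcal B$ satisfies
$$e^{j\theta}(\overline{Lp})_l=d_l\ \text{ on }\mathcal M,\qquad \operatorname{Re}\big(e^{j\theta}\overline{Lp}\big)_l=\operatorname{Re}d_l-v_l\ \text{ and }\ w_-\le\operatorname{Re}p_l\le w_+\ \text{ on }\mathcal G.$$
The set $\mathcal C$ is closed and convex. The schedule $v$ is an affine function of $p$, and we put $F(p)=c\cdot v$.

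With $q=S^{-1}H\operatorname{Im}(e^{-j\theta}y)$, define the corrections
$$\begin{aligned}A(x)&=X(\bar x\,Lx)+\frac{je^{j\theta}}{2S}\,HX\,\Gamma(x,\bar x),\\ B(x,y)&=xy+X\big[(\bar y+2q)\,Lx-\Gamma(q,x)\big].\end{aligned}\tag{6}$$

***Lemma 3.1*** (Exact reformulation). The pair $(x,v)$ is feasible for (4) if and only if $x+A(x)$ belongs to $\mathcal C$ and has schedule $v$.

Problem (4) is therefore the minimization of $\frac12\|x\|_E^2+F(x+A(x))$. We will solve it through convex problems of the form
$$\operatorname{prox}(g)=\arg\min_{p\in\mathcal C}\ \tfrac12\|p-g\|_E^2+F(p).\tag{7}$$

Each of these splits into a voltage step and a battery step. Put $a(v)=X(\operatorname{Re}d-v)$. For a real array $z$, define the following.

- $\Pi z$ is the $\|\cdot\|_E$-projection of $z$ onto $\mathcal K=\{w: w_-\le w_l\le w_+\text{ for }l\in\mathcal G\}$.
- $\Sigma z$ is the minimizer of $\frac12\|a(v)-z\|_E^2+S^2\,c\cdot v$ over $v\in\mathcal B$.

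Write $e^{-j\theta}g=g'+jg''$ with $g',g''$ real, and let
$$p(v,g)=e^{j\theta}\Big(X(\bar d-v)+j\Big[HX\operatorname{Im}d+Hg''-\tfrac1S(\Pi-I)\big(Ca(v)-Sg''\big)\Big]\Big).\tag{8}$$

***Lemma 3.2*** (Alternating steps). Among the points of $\mathcal C$ with a given schedule $v\in\mathcal B$, the closest to $g$ is $p(v,g)$. Moreover,
$$\|p(v,g)-p(\tilde v,g)\|_E\le S^{-1}\|X(v-\tilde v)\|_E.$$
The schedule of $\operatorname{prox}(g)$ is the fixed point of
$$v\mapsto\Sigma\big(S^2g'+CSg''+C\,\Pi(Ca(v)-Sg'')\big),\tag{9}$$
and this map contracts the distance $\|X(v-\tilde v)\|_E$ by the factor $C^2$.

Section 4 constructs approximations $\tilde\Pi$ and $\tilde\Sigma$ with a tolerance $\delta$. Let $\tilde p$ denote (8) with $\tilde\Pi$ in place of $\Pi$.

**Algorithm 1: The AC CONTROL ALGORITHM**

1. Set $\delta=\varepsilon S^6/(400\sqrt T)$ and $x=y=0$.
2. Repeat $1+\lceil\log_2(\sqrt T/\delta)\rceil$ times:
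   - Set $g=A(x)+B(x,y)$ and $v=0$.
   - Apply (9) to $v$, with $\tilde\Pi$ and $\tilde\Sigma$, a total of $\lceil S^{-2}\log(\sqrt T/\delta)\rceil$ times.
   - Set $p=\tilde p(v,g)$ and update $(x,y)\leftarrow(p-A(x),\ p-g)$.
3. Return $x$ and $v$.

***Theorem 3.1*** (Algorithm convergence). Let Assumptions 2.1 and 2.2 hold, let the batteries be as in Section 2.2, and let $0<\varepsilon<1$. Algorithm 1 uses
$$O\!\left(\frac{\kappa T^2}{\sin^2\theta}\,\log^5\frac{\kappa T(2+c_{\max})}{\varepsilon\sin\theta}\right)$$
rounds, where the implied constant is absolute. Its output satisfies $v\in\mathcal B$ and
$$\|x-x^\star\|_E\le\varepsilon\sqrt R,\qquad\|X(v-v^\star)\|_E\le\varepsilon\sqrt R.$$
Furthermore, the returned schedule $v$ is part of an exactly feasible point $(\hat x,v)$ of (4) with $J(\hat x,v)\le J(x^\star,v^\star)+\varepsilon R$.

The two lemmas are proved in Appendix A and the theorem in Appendix B.

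## 4. VOLTAGE PREDICTION WITH ADAPTIVE DROOP

### 4.1. A maximum principle for storage networks

Batteries and voltage regulators are instances of one kind of device.

***Definition 4.1*** (Flow device). A *flow device* at node $l$ is a directed graph with one terminal for each slot, a ground vertex, and at most $T$ internal vertices. Every internal vertex is joined to a terminal or to the ground by an undirected path. Each arc $e$ has a cost $c_e$ and an interval $[\alpha_e,\beta_e]$ of length $\ell_e>0$.

A *flow* $f$ assigns a real number to each arc and is conserved at internal vertices. Its *withdrawal* $v_l(t)$ is the net flow leaving terminal $t$. A node without a device has zero withdrawal.

For a real array $z$, consider the problem
$$\min_f\ \Psi(f)=\tfrac12\|z-Xv\|_E^2+\sum_ec_ef_e\qquad\text{s.t. }\alpha_e\le f_e\le\beta_e.\tag{10}$$

A *potential* $\pi$ assigns a number to every vertex, with value zero at the ground vertices. Its terminal values form an array $\pi_l(t)$, defined at all nodes. We write $\pi_e$ for the potential at the tail of $e$ minus the potential at its head.

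Given $\chi_e>0$ and $\xi_e\in\mathbb R$, consider the following linear equations for a flow $\Delta f$, with withdrawal $\Delta v$, and a potential $\Delta\pi$:
$$\chi_e\Delta f_e=\Delta\pi_e+\xi_e,\qquad\omega_t^{-1}L\Delta\pi(t)+\Delta v(t)=0.\tag{11}$$
Each node can eliminate its internal potentials. This leaves a relation $\Delta v_l=K_l\Delta\pi_l+b_l$, in which $K_l$ is a Schur complement of a grounded Laplacian and is thus positive semidefinite. Hence (11) has a unique solution, which is found in one round.

***Lemma 4.1*** (Maximum principle). For every network and all $\chi_e>0$, the solution of (11) satisfies, at every vertex,
$$|\Delta\pi|\le D\max_e|\xi_e|,\qquad D\triangleq\kappa(T+1)^2.$$

### 4.2. Droop adaptation

Fix a starting flow $f^0$ with withdrawal $v^0$. Let $\pi^0(t)=\omega_t(z(t)-Xv^0(t))$ at the terminals, and let $\pi^0=0$ elsewhere. Choose a precision $P\ge\max\{30,D\}$ such that
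$$|\pi^0_e-c_e|\le P,\qquad\alpha_e+\ell_e/P\le f^0_e\le\beta_e-\ell_e/P\qquad\text{for all }e.\tag{12}$$

Set $\mu=P^{-3}$, $\gamma=1/(300D\log P)$ and $\sigma_k=P^3(1+\gamma)^{-k}$. Let $K$ be the first index with $\sigma_K\le\mu$. At stage $k$, arc $e$ follows the smooth characteristic
$$\Theta_{e,k}=\sigma_k\lambda_e+\mu\sinh\lambda_e,\qquad\lambda_e(f_e)=\log\frac{f_e-\alpha_e}{\beta_e-f_e}-\log\frac{f_e^0-\alpha_e}{\beta_e-f_e^0}.$$

**Algorithm 2: The DROOP ADAPTATION ALGORITHM**

Start from $(f,\pi)=(f^0,\pi^0)$. For $k=0,\dots,K$:

1. Set $\xi_e=\pi^0_e-c_e$ if $k=0$, and $\xi_e=\gamma\sigma_k\lambda_e(f_e)$ otherwise. Set $\Delta f=0$.
2. Repeat $n_0=\lceil\log_2(4(K+1)P^{15})\rceil$ times:
   - Let $\chi_e$ be the slope of the chord of $\Theta_{e,k}$ between $f_e$ and $f_e+\Delta f_e$, or its derivative if $\Delta f_e=0$.
   - Solve (11) to obtain new values of $\Delta f$ and $\Delta\pi$.
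3. Update $(f,\pi)\leftarrow(f+\Delta f,\ \pi+\Delta\pi)$.

***Theorem 4.1*** (Network-independent convergence). Under (12), Algorithm 2 uses $O(\kappa T^2\log^3P)$ rounds and returns a feasible flow for (10) with
$$\Psi(f)\le\min\Psi+P^{-1}\sum_e\ell_e.$$

This theorem needs no loading condition. To apply it to $\Pi$ and $\Sigma$, we introduce a second norm. Let $\mathcal F$ consist of the columns of $X$ and the vector $(\eta/R)\mathbf 1$. Under Assumption 2.2, every $\phi\in\mathcal F$ satisfies $\phi\ge0$, $L\phi\ge0$ and $\phi^\top r\le\eta$. Define
$$\|x\|_*=\max_{t\in\tau}\ \max_{\phi\in\mathcal F}\ \phi^\top|Lx(t)|.$$
Directly from the definition,
$$\|x\|_\infty\le\|x\|_*,\qquad\|Lx(t)\|_1\le\frac R\eta\|x\|_*,\qquad\|x\|_E^2\le\frac{TR}\eta\|x\|_*^2.\tag{13}$$

***Lemma 4.2*** (Voltage and battery steps). Let Assumptions 2.1 and 2.2 hold, let $z$ be real with $\|z\|_*\le1$, and let $0<\delta<1$. With $P$ polynomial in $\kappa$, $T$, $2+c_{\max}$, $1/S$ and $1/\delta$, Algorithm 2 yields:

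(a) an array $\tilde\Pi z$ with $\|\tilde\Pi z-z\|_*\le\|z\|_*$ and $\|\tilde\Pi z-\Pi z\|_E\le\delta\sqrt R$;

(b) a schedule $\tilde\Sigma z\in\mathcal B$ whose objective value exceeds that of $\Sigma z$ by at most $\delta^2R/2$, so that $\|X(\tilde\Sigma z-\Sigma z)\|_E\le\delta\sqrt R$.

The results of this section are proved in Appendix A.

## 5. DISCUSSION

*Radial feeders.* If $\mathbb G$ is a tree, (3) is solved by block elimination from the leaves, followed by substitution from the root. Each message contains $O(T^2)$ numbers. No coordinator is needed, and a round takes a number of communication steps proportional to the depth of the feeder. On a meshed network, a round is a sparse positive definite linear system, which can be assigned to the upper layer of [1].

*Accuracy.* Theorem 3.1 measures errors relative to the installed power. At a single node, the Cauchy–Schwarz inequality gives $|x_l(t)-x_l^\star(t)|\le\varepsilon\sqrt{\kappa X_{ll}R}$. A node-wise tolerance therefore brings the network into the bound only through the logarithm of $\max_lX_{ll}R$.

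*Sharpness of the loading condition.* Take a single line of unit weight, with $\mathcal G=\{1\}$, no battery, and $U_{\min}=U_{\max}=U_0$. Then $1+x=e^{j\varphi}$ for some angle $\varphi$, and
$$\operatorname{Re}s(x)=\cos\theta-\cos(\theta+\varphi)\ge\cos\theta-1\ge-\sin^2\theta.$$
Any active load above $\sin^2\theta$ makes (4) infeasible. Assumption 2.2 can thus be improved by at most the factor $300$.

*Limitations.* The constant $1/300$ is well below the loading of typical feeders, and the constants in the round bound are large. The results describe how the problem scales, and no numerical performance is claimed. The effect of inexact linear solves is not analyzed.

## 6. CONCLUSIONS AND FUTURE WORK

For a common impedance angle and light loading, the exact AC version of the problem of [1] has a unique global optimizer on every network. It can be computed to high accuracy in a number of linear voltage predictions that does not depend on the network. The nonlinearity of the power flow is handled by a contraction, and the battery constraints by a maximum principle.

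Natural next steps are to enlarge the loading constant, to reduce the dependence on $T$, and to allow lossy batteries and unequal impedance angles.

## APPENDIX

## A. AUXILIARY RESULTS FOR THE PROOFS OF THEOREMS 2.1 AND 3.1

### A.1. Proof of Lemma 4.1

Let $\xi=\max_e|\xi_e|$. We may assume $\xi>0$, since otherwise the solution is zero. Put
$$m_t=1/\omega_t\in[1,\kappa],\qquad M=\tfrac12+\sum_tm_t,\qquad G=(T+1)\xi.$$
For $l\in\{0,\dots,N\}$ and $\mathcal A\subseteq\tau$, write $m(\mathcal A)=\sum_{t\in\mathcal A}m_t$ and define
$$\Omega(l,\mathcal A)=\sum_{t\in\mathcal A}m_t\Delta\pi_l(t)-G\Big(M\,m(\mathcal A)-\tfrac12m(\mathcal A)^2\Big).$$

Suppose that the maximum of $\Omega$ is positive and is attained at $(l,\mathcal A)$. Then $l\ne0$, because $\Omega(0,\cdot)\le0$. Let $\vartheta=G(M-m(\mathcal A)-\frac12)\ge0$. Removing a slot from $\mathcal A$, or adding one, cannot increase $\Omega$. This gives
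$$\Delta\pi_l(t)\ge G\big(M-m(\mathcal A)+\tfrac{m_t}2\big)\ge\vartheta+G\qquad(t\in\mathcal A),$$
$$\Delta\pi_l(t)\le G\big(M-m(\mathcal A)-\tfrac{m_t}2\big)\le\vartheta\qquad(t\notin\mathcal A).$$

The interval $(\vartheta,\vartheta+G)$ contains $T+1$ disjoint open intervals of length $\xi$. The device at $l$ has at most $T$ internal vertices, so one of these intervals contains none of its potentials. Let $\mathcal U$ be the set of its vertices above that interval. The terminals in $\mathcal U$ are exactly those in $\mathcal A$, and the ground is not in $\mathcal U$.

Across every arc between $\mathcal U$ and its complement, the potential falls by at least $\xi$. By (11), each such arc carries a nonnegative amount out of $\mathcal U$. Conservation at the internal vertices gives $\sum_{t\in\mathcal A}\Delta v_l(t)\ge0$. This also holds if $l$ has no device.

Hence the vector $u=\sum_{t\in\mathcal A}m_t\Delta\pi(t)$ satisfies $(Lu)_l\le0$. Since $u$ is maximal at $l$, it takes the same value at every neighbor $i$ of $l$, and $(i,\mathcal A)$ is again a maximizer. Repeating the argument along a path leads to node $0$, a contradiction.

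Thus $\Omega\le0$. Taking $\mathcal A=\{t\}$ gives $\Delta\pi_l(t)\le G(M-m_t/2)\le G\kappa T$.

Now suppose that an internal potential exceeds $G\kappa T+T\xi$. Sort the internal potentials of that device which exceed $G\kappa T$, together with the number $G\kappa T$. Two consecutive values differ by more than $\xi$. The vertices above this gap are all internal. At least one arc joins them to the rest of the device, and every such arc carries a positive amount outward. This contradicts conservation.

All potentials are therefore at most $(\kappa T(T+1)+T)\xi\le D\xi$. Changing signs gives the lower bound. □

### A.2. Proof of Theorem 4.1

We omit the arc index where possible.

*Step 1: One stage stays in a safe interval.* Fix a stage, write $\sigma=\sigma_k$ and $\Theta=\Theta_{e,k}$, and assume that
$$|\xi_e|\le\sigma/(30D)\quad\text{for all }e.\tag{14}$$
We have $\lambda'=1/(f-\alpha)+1/(\beta-f)$ and $|\lambda''|\le\lambda'^2$. Also $\Theta'=(\sigma+\mu\cosh\lambda)\lambda'$. It follows that $|\Theta''|\le2\Theta'^2/\sigma$. So $1/\Theta'$ is $(2/\sigma)$-Lipschitz, and it tends to zero at both ends of $(\alpha,\beta)$.

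Let $\chi^0=\Theta'(f)$, and call an increment $\Delta$ *safe* if $|\Delta|\le\sigma/(8\chi^0)$. For safe $\Delta$, the point $f+\Delta$ lies in $(\alpha,\beta)$ and $\Theta'(f+\Delta)\in[\frac45\chi^0,\frac43\chi^0]$. The chord slope
$$\chi(\Delta)=\int_0^1\Theta'(f+u\Delta)\,du$$
lies in the same range. On safe increments it has Lipschitz constant $\frac{16}9(\chi^0)^2/\sigma$.

Let $\Delta f^n,\Delta\pi^n$ be the result of the $n$th solve, with $\Delta f^0=0$. If $\Delta f^{n-1}$ is safe on every arc, then Lemma 4.1 and (14) give
$$|\Delta f^n|\le\frac5{4\chi^0}(2D+1)\frac\sigma{30D}\le\frac\sigma{8\chi^0}.$$
Hence all increments are safe, and the flow remains feasible.

*Step 2: Condition (14) always holds.* At stage $0$ it follows from (12), because $P\le P^3/(30D)$.

A safe increment changes $\Theta(f)$ by at most $\sigma_k/6$, and lowering $\sigma$ does not increase $|\Theta(f)|$. As long as (14) has held, we therefore have
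$$\mu\sinh|\lambda|\le|\Theta(f)|\le\tfrac16\sum_k\sigma_k\le\frac{P^3}{3\gamma}\le100P^4\log P.$$
This yields $e^{|\lambda|}\le1+200P^7\log P\le P^{10}$. At the next stage, $|\xi|\le10\gamma\sigma_k\log P=\sigma_k/(30D)$, which completes the induction.

Put $\psi=\log\frac{f-\alpha}{\beta-f}$. By (12), $|\psi-\lambda|\le\log P$. Since $\ell\lambda'=2+2\cosh\psi$, we also obtain
$$P^{-3}\le\ell\chi^0\le P^{19}.\tag{15}$$

*Step 3: The residual of a stage is small on average.* Define
$$\mathcal R^n_e=\Delta\pi_e^n+\xi_e-\big[\Theta(f_e+\Delta f_e^n)-\Theta(f_e)\big]=\big[\chi(\Delta f_e^{n-1})-\chi(\Delta f_e^n)\big]\Delta f_e^n.$$
Step 1 gives $|\mathcal R^n|\le\frac29\chi^0|\Delta f^n-\Delta f^{n-1}|$. In particular, $|\mathcal R^1|\le\sigma\le P^3$.

Let $f'=\Delta f^{n+1}-\Delta f^n$ and $\pi'=\Delta\pi^{n+1}-\Delta\pi^n$, and let $v'$ be the withdrawal of $f'$. Then $\chi(\Delta f^n_e)f'_e=\pi'_e+\mathcal R_e^n$. By conservation and (11),
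$$\sum_e\pi'_ef'_e=\sum_t\pi'(t)^\top v'(t)=-\sum_t\omega_t^{-1}\pi'(t)^\top L\pi'(t)\le0.$$
Therefore $\frac45\sum\chi^0f'^2\le\sum\mathcal R^nf'$. By Cauchy–Schwarz, each solve multiplies $\big(\sum(\mathcal R^n)^2/\chi^0\big)^{1/2}$ by at most $\frac29\cdot\frac54<\frac12$. A second use of Cauchy–Schwarz, together with (15), gives
$$\sum_e\ell_e|\mathcal R_e^{n_0}|\le2^{1-n_0}P^{14}\sum_e\ell_e\le\frac{\sum_e\ell_e}{2P(K+1)}.\tag{16}$$

*Step 4: The final gap.* Consider the defect $\pi_e-c_e-\Theta_{e,k}(f_e)$. Initially it equals $\xi_e$. Passing from stage $k-1$ to stage $k$ adds $(\sigma_{k-1}-\sigma_k)\lambda_e=\xi_e$ to it. The update that ends a stage adds $\mathcal R_e^{n_0}-\xi_e$. The final defect is thus the sum of the last residuals of the $K+1$ stages.

The relation $\pi(t)=\omega_t(z(t)-Xv(t))$ is preserved by (11). For a minimizer $f^\star$ of (10), convexity, conservation and (16) give
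$$\Psi(f)-\Psi(f^\star)\le\sum_e(\pi_e-c_e)(f_e^\star-f_e)\le\frac1{2P}\sum_e\ell_e+\sum_e\Theta_{e,K}(f_e)(f_e^\star-f_e).$$
If $\lambda\ge0$, then $0\le\Theta\le\mu(\lambda+\sinh\lambda)\le\mu e^\lambda$. Also $f^\star-f\le\beta-f\le\ell e^{-\psi}\le\ell Pe^{-\lambda}$. The corresponding term of the last sum is thus at most $\ell P^{-2}$. The case $\lambda\le0$ is symmetric. This proves the bound on $\Psi$.

The number of rounds is $(K+1)n_0+O(1)$, with $K=O(D\log^2P)$ and $n_0=O(\log P)$. □

### A.3. Estimates in the two norms

***Lemma A.1*** (Projections). For every array $z$, $\|Hz\|_*\le\|z\|_*$. If $z$ is real, then $\Pi z=z+X\nu$, where $\nu$ is supported on $\mathcal G$ and $|\nu|\le|LHz|$. Hence $\|\Pi z-z\|_*\le\|z\|_*$.

*Proof.* Work in one slot. For $\phi\in\mathcal F$, the classical maximum principle gives $H\phi\le\phi$. Hence
$$\phi^\top|LHz|=\phi^\top|H^\top Lz|\le(H\phi)^\top|Lz|\le\phi^\top|Lz|.$$

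The optimality conditions for $w=\Pi z$ state that $w=z+X\nu$, with $\nu$ supported on $\mathcal G$. Here $\nu_l>0$ only if $w_l=w_-$, and $\nu_l<0$ only if $w_l=w_+$.

Since $w_-\le0\le w_+$, all values of $Hw$, including the value at node $0$, lie in $[w_-,w_+]$. If $\nu_l>0$, then $Hw$ is minimal at $l$, so $0\ge(LHw)_l=(LHz)_l+\nu_l$. The case $\nu_l<0$ is symmetric. □

***Lemma A.2*** (Quadratic terms). The real trilinear form $\mathcal T(x,h,y)=\langle B(x,y),h\rangle$ is symmetric in $x$ and $h$, and $\langle A(x),y\rangle=\frac12\mathcal T(x,x,y)$. Moreover:

(a) $\|A(x)\|_*\le2\|x\|_*^2/S$ and $\|B(x,y)\|_*\le9\|x\|_*\|y\|_*/S$.

(b) $|\mathcal T|$ is at most $6/S$ times the $\|\cdot\|_*$ norm of any one argument, times the $\|\cdot\|_E$ norms of the other two.

*Proof.* It suffices to treat one slot with $\omega=1$. The general case follows by summation and Cauchy–Schwarz.

We have $(2qLx-\Gamma(q,x))_l=\sum_iY_{li}(q_l+q_i)(x_l-x_i)$. Summation by parts then gives
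$$\mathcal T(x,h,y)=\operatorname{Re}\sum_l\big[\bar y\bar x\,Lh+\bar y\bar h\,Lx+q\,\Gamma(x,\bar h)\big]_l,\tag{17}$$
which is symmetric in $x$ and $h$. For real $u$ we have $\langle je^{j\theta}HXu,y\rangle=S\,q^\top u$. This gives the formula for $\langle A(x),y\rangle$.

(a) For $\phi\in\mathcal F$, identity (1) and $L\phi\ge0$ give
$$\phi^\top\Gamma(x,\bar x)=2\phi^\top\operatorname{Re}(\bar xLx)-(L\phi)^\top|x|^2\le2\|x\|_*^2.\tag{18}$$
By Cauchy–Schwarz, $\|X\Gamma(x,y)\|_*\le2\|x\|_*\|y\|_*$. By (13), $\|X(xLy)\|_*\le\|x\|_*\|y\|_*$. Then (1) gives $\|xy\|_*\le4\|x\|_*\|y\|_*$. Insert these bounds in (6), using Lemma A.1 and $\|q\|_*\le\|y\|_*/S$.

(b) For $u\ge0$, the spectral radius of $X\operatorname{diag}(u)$ is at most its largest row sum. Hence
$$\sum_lu_l|h_l|^2\le\|Xu\|_\infty\|h\|_E^2.\tag{19}$$
On each edge,
$$x_lh_l-x_ih_i=\tfrac12(x_l+x_i)(h_l-h_i)+\tfrac12(h_l+h_i)(x_l-x_i).$$
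With (18) and (19), this gives
$$\|xh\|_E\le\|x\|_\infty\|h\|_E+\Big(\tfrac12\sum_l|h_l|^2\Gamma(x,\bar x)_l\Big)^{1/2}\le2\|x\|_*\|h\|_E.\tag{20}$$

We claim that the sums $\sum_l(xyLh)_l$ and $\sum_l(y\Gamma(x,h))_l$ both obey the bound in (b) with constant $2$.

- For the first sum, use (20) if $x$ or $y$ carries the norm $\|\cdot\|_*$. If $h$ carries it, use Cauchy–Schwarz and (19) with $u=|Lh|$.
- For the second sum, use $|\Gamma(x,h)|\le\Gamma(x,\bar x)^{1/2}\Gamma(h,\bar h)^{1/2}$ and $\sum_l\Gamma(h,\bar h)_l\le2\|h\|_E^2$. This suffices if $y$ carries the norm $\|\cdot\|_*$. If $x$ carries it, use also $\sum_l|y_l|^2\Gamma(x,\bar x)_l\le2\|x\|_*^2\|y\|_E^2$, which follows from (18) and (19). The case of $h$ is symmetric.

Both norms of $q$ are at most $1/S$ times those of $y$. So (17) is bounded with constant $2+2+2/S\le6/S$. □

### A.4. Proofs of Lemmas 3.1, 3.2 and 4.2

*Proof of Lemma 3.1.* Let $p=x+A(x)$. Then
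$$e^{j\theta}\overline{Lp}=s(x)-\frac j{2S}LHX\Gamma(x,\bar x).$$
The last term is imaginary and supported on $\mathcal G$, so the power constraints for $x$ and for $p$ coincide. On $\mathcal G$, identity (1) gives
$$\operatorname{Re}p=\operatorname{Re}x+X\big[\operatorname{Re}(\bar xLx)-\tfrac12\Gamma(x,\bar x)\big]=\operatorname{Re}x+\tfrac12|x|^2=\tfrac12\big(|\mathbf 1+x|^2-\mathbf 1\big).$$
So the voltage constraints coincide too. □

*Proof of Lemma 3.2.* Write $e^{-j\theta}p=a+jb$ with $a,b$ real. The power constraints state that $a=a(v)$ and $(I-H)b=-(I-H)X\operatorname{Im}d$. They leave $Hb$ free.

Write $Hb=Hg''-u/S$ with $u$ in the range of $H$. The voltage constraint becomes $Ca-Sg''+u\in\mathcal K$. Up to a constant,
$$\|p-g\|_E^2=\|a-g'\|_E^2+\|u\|_E^2/S^2.$$
The best choice is $u=(\Pi-I)(Ca-Sg'')$, which lies in the range of $H$ by Lemma A.1. This proves (8), and shows that $\mathcal C$ is nonempty. The Lipschitz constant of $p$ with respect to $a$ is at most $(1+C^2/S^2)^{1/2}=1/S$.

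Problem (7) is now equivalent to minimizing
$$\tfrac12\|a(v)-g'\|_E^2+\tfrac1{2S^2}\|w-Ca(v)+Sg''\|_E^2+c\cdot v$$
over $v\in\mathcal B$ and $w\in\mathcal K$. At the minimizer, optimality in $w$ gives $w=\Pi(Ca(v)-Sg'')$. Completing the square in $a$, optimality in $v$ gives $v=\Sigma(S^2g'+CSg''+Cw)$. Both $\Pi$ and the proximal map $z\mapsto a(\Sigma z)$ are nonexpansive, so (9) contracts by $C^2$. □

*Proof of Lemma 4.2.* (a) Treat the slots in parallel, each as a one-slot problem with $\omega=1$. By Lemma A.1, $\|\Pi z\|_\infty\le2$, so we may replace $w_+$ by $\min\{w_+,2\}$.

Let $u=|LHz|$. Where $u_l>0$, place two arcs from the terminal to the ground. One has interval $[0,u_l]$ and cost $w_+$. The other has interval $[-u_l,0]$ and cost $w_-$.

With $\nu$ as in Lemma A.1, the flows $\max\{-\nu_l,0\}$ and $\min\{-\nu_l,0\}$ are feasible. They satisfy the optimality conditions of (10), by the sign conditions on $\nu$.

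Start Algorithm 2 at the midpoints of the intervals, where $|\pi_e^0-c_e|\le3$. Let $v$ be the withdrawal of its output, and set $\tilde\Pi z=z-Xv$. Since $|v|\le u$, we have $\|\tilde\Pi z-z\|_*\le\|Hz\|_*\le\|z\|_*$.

By (13), $\sum_e\ell_e\le2R/\eta$ in each slot. Theorem 4.1 and strong convexity in $Xv$ give $\|\tilde\Pi z-\Pi z\|_E^2\le4TR/(\eta P)$. It suffices to take $P\ge4T/(\eta\delta^2)$.

(b) For each battery with $r_l>0$, take one internal vertex for each slot and two kinds of arcs.

- An arc from terminal $t$ to internal vertex $t$ has cost $S^2c(t)$ and interval $[V^l_{\rm dis},V^l_{\rm ch}]\cap[-r_l,r_l]$.
- An arc from internal vertex $t$ to the next one, or to the ground if $t=T$, has cost zero and interval $[E_-^l,E_+^l]\cap[-Tr_l,Tr_l]$.

The feasible withdrawals form exactly $\mathcal B_l$. With $X\operatorname{Re}d-z$ in place of $z$, problem (10) is the problem that defines $\Sigma z$.

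Widen each interval by $\zeta r_l$ on both sides, where $\zeta=\delta^2/(16T^2(2+c_{\max}))$, and start at $f^0=0$. Then $\ell_e\le4Tr_l$ and $\sum_e\ell_e\le8T^2R$. Also $|\pi_e^0-c_e|\le2+c_{\max}$. So (12) holds for $P\ge\max\{D,4T/\zeta\}$. By Theorem 4.1, the objective value of the output exceeds that of $\Sigma z$ by at most $8T^2R/P\le\delta^2R/4$.

Now repair each schedule, slot by slot. Clip the rate to its unwidened interval, add it to the repaired stored energy, and clip the sum to its unwidened interval. The resulting increment lies between zero and the clipped rate, so the repaired schedule belongs to $\mathcal B_l$.

The error in stored energy grows by at most $2\zeta r_l$ per slot. Each rate therefore changes by at most $4T\zeta r_l$. Between the two schedules, the partial derivatives of the objective are bounded by $2+c_{\max}$. The repair thus costs at most $4T^2\zeta(2+c_{\max})R=\delta^2R/4$. Strong convexity in $Xv$ gives the last claim. □

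## B. PROOFS OF THEOREMS 2.1 AND 3.1

### B.1. Proof of Theorem 2.1

Let $\rho=S/66$ and $\mathcal D=\{(x,y):\|x\|_*\le\rho,\ \|y\|_*\le\rho\}$. Give this compact set the distance $\max\{\|x-\tilde x\|_E,\|y-\tilde y\|_E\}$. Define
$$\Phi(x,y)=\big(p-A(x),\ p-g\big),\qquad g=A(x)+B(x,y),\qquad p=\operatorname{prox}(g).$$

*The map $\Phi$ preserves $\mathcal D$.* By Lemma A.2(a),
$$\|A(x)\|_*+\|B(x,y)\|_*\le11\rho^2/S=\rho/6.$$
For every $v\in\mathcal B$, the arrays $X(\bar d-v)$, $X\operatorname{Im}d$ and $a(v)$ have $\|\cdot\|_*$ norm at most $\eta$. By (8), Lemma A.1 and $2S+C\le\sqrt5$,
$$\|p(v,g)\|_*\le\Big(2+\frac CS\Big)\eta+2\|g\|_*\le\frac{\sqrt5\,S}{300}+\frac\rho3\le\frac{5\rho}6.\tag{21}$$
Hence $\Phi(x,y)\in\mathcal D$.

*The map $\Phi$ is a contraction.* Take two points of $\mathcal D$ at distance $\Delta$. By Lemma A.2(b), their values of $B$ differ by at most $12\rho\Delta/S=2\Delta/11$ in $\|\cdot\|_E$. Since
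$$\langle A(x)-A(\tilde x),h\rangle=\tfrac12\mathcal T(x+\tilde x,\ x-\tilde x,\ h),$$
their values of $A$ differ by at most $6\rho\Delta/S=\Delta/11$. The maps $\operatorname{prox}$ and $\operatorname{prox}-I$ are nonexpansive. So $\Phi$ has Lipschitz constant at most $4/11<1/2$, and it has a unique fixed point $(x^\star,y^\star)\in\mathcal D$.

*The fixed point is globally optimal.* Let $p^\star,g^\star$ be the values of $p,g$ at the fixed point. Then
$$p^\star=x^\star+A(x^\star)\in\mathcal C,\qquad x^\star=y^\star+B(x^\star,y^\star).$$
By Lemma 3.1, $x^\star$ and the schedule $v^\star$ of $p^\star$ are feasible. Since $y^\star=p^\star-g^\star$, optimality in (7) gives
$$F(p)-F(p^\star)\ge-\langle y^\star,p-p^\star\rangle\qquad\text{for all }p\in\mathcal C.$$

Let $(x,v)$ be any feasible point, with no restriction on the size of $x$. Put $h=x-x^\star$ and $p=x+A(x)\in\mathcal C$. By Lemma A.2,
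$$\langle y^\star,p-p^\star\rangle=\langle y^\star,h\rangle+\mathcal T(x^\star,h,y^\star)+\tfrac12\mathcal T(h,h,y^\star)=\langle x^\star,h\rangle+\tfrac12\mathcal T(h,h,y^\star).$$
Consequently,
$$J(x,v)-J(x^\star,v^\star)\ge\tfrac12\|h\|_E^2-\tfrac12\mathcal T(h,h,y^\star)\ge\tfrac12\Big(1-\frac{6\rho}S\Big)\|h\|_E^2=\tfrac5{11}\|h\|_E^2.$$
This is (5). Uniqueness follows because $x$ determines $v$. The argument used only that the sets $\mathcal B_l$ are nonempty, compact, convex and within the ratings. □

### B.2. Proof of Theorem 3.1

*The iterates stay in $\mathcal D$.* By Lemma 4.2, every computed schedule lies in $\mathcal B$, and $\tilde\Pi-I$ obeys the same $\|\cdot\|_*$ bound as $\Pi-I$. Hence (21) holds for $\tilde p$. By induction, all iterates $(x,y)$ lie in $\mathcal D$. The arguments passed to $\tilde\Pi$ and $\tilde\Sigma$ have $\|\cdot\|_*$ norm at most $2\eta+4\rho/6<1$, as Lemma 4.2 requires.

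*The inner loop.* By (13), the initial distance to the fixed point of (9) is at most $\sqrt{TR}$. Each step contracts by $C^2\le e^{-S^2}$ and adds an error of at most $2\delta\sqrt R$. The final distance is therefore at most $3\delta\sqrt R/S^2$. By Lemma 3.2 and Lemma 4.2(a),
$$\|\tilde p(v,g)-\operatorname{prox}(g)\|_E\le4\delta\sqrt R/S^3.$$

*The outer loop.* Since $\rho^2<\eta$, both components of any point of $\mathcal D$ have $\|\cdot\|_E$ norm at most $\sqrt{TR}$. After $n$ outer steps, the distance to $(x^\star,y^\star)$ is thus at most
$$2^{-n}\sqrt{TR}+8\delta\sqrt R/S^3.$$
For the last two iterates this is at most $9\delta\sqrt R/S^3$.

The last $p$ equals the last $x$ plus $A$ evaluated at the preceding $x$. The map $A$ has Lipschitz constant $1/11$ on $\mathcal D$. Hence
$$\|p-p^\star\|_E\le\varepsilon_1\triangleq10\,\delta\sqrt R/S^3\le\varepsilon\sqrt R.$$
Because $\operatorname{Re}(e^{-j\theta}p)=a(v)$, we also have $\|X(v-v^\star)\|_E\le\varepsilon_1$. This proves the two distance bounds.

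*An exactly feasible completion.* Apply Section B.1 with $\mathcal B$ replaced by $\{v\}$ and the same ratings. The resulting contraction $\Phi_v$ has a fixed point $(\hat x,\hat y)\in\mathcal D$, and $(\hat x,v)$ is feasible for (4).

By Lemma 3.2, $\Phi_v$ moves $(x^\star,y^\star)$ by $\|p(v,g^\star)-p(v^\star,g^\star)\|_E\le\varepsilon_1/S$. Hence $\|\hat x-x^\star\|_E\le2\varepsilon_1/S$, and
$$\tfrac12\|\hat x\|_E^2-\tfrac12\|x^\star\|_E^2\le2\varepsilon_1\sqrt{TR}/S.$$

Let $z$ be the argument of the last call to $\tilde\Sigma$. Comparing $v=\tilde\Sigma z$ with $v^\star$ through Lemma 4.2(b), and using (13), gives
$$S^2\,c\cdot(v-v^\star)\le\frac{\delta^2R}2+\tfrac12\|a(v^\star)-z\|_E^2-\tfrac12\|a(v)-z\|_E^2\le\frac{\delta^2R}2+2\varepsilon_1\sqrt{T R/\eta}.$$
Since $\eta^{-1/2}\le18/S$, the last two displays yield
$$J(\hat x,v)-J(x^\star,v^\star)\le\big(20+\tfrac12+360\big)\frac{\delta\sqrt T\,R}{S^6}\le\varepsilon R.$$

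*The number of rounds.* Let $\Lambda=\log\big(\kappa T(2+c_{\max})/(\varepsilon S)\big)$. There are $O(\Lambda)$ outer steps. Each makes $O(\Lambda/S^2)$ calls to $\tilde\Pi$ and $\tilde\Sigma$, and applies $X$ and $H$ at most a comparable number of times. By Theorem 4.1 and Lemma 4.2, each call takes $O(\kappa T^2\Lambda^3)$ rounds. The total is $O(\kappa T^2\Lambda^5/S^2)$. □
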